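# How short can anonymous experiments be? Tight bounds for approximately reconstructing trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Micali and Zhu proved that exactly reconstructing the ball of radius $r$ in a bounded-degree tree requires anonymous experiments of length $2^{\Omega(r)}$, and $2^{2^{\Omega(r)}}$ of them. We determine how far these bounds fall when the reconstruction may be wrong on an $\varepsilon$ fraction of the outward paths from the root. For unweighted trees of bounded degree and every constant $0<\varepsilon<1$, the optimal length is $2^{\Theta(r\log\log r/\log r)}$ and the optimal number of experiments is $2^{2^{\Theta(r\log\log r/\log r)}}$. The lower bounds hold for binary trees, even if only an $r^{-1/3}$ fraction of the paths must be correct. The matching upper bounds are information-theoretic.

*Keywords:* Graph reconstruction, Random walk, Anonymous experiments, Lower bounds

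## 1. Introduction

Observers who share no names for the states of a Markov process can still reconstruct its transition graph near the starting state. Micali and Zhu [9] proved this, and showed that the cost is enormous even for trees.

Their lower bounds, however, come from two trees that are almost identical. An observer who confuses those trees has still learned nearly everything. We ask what it costs to learn *most* of a tree, or even a small part of it.

### 1.1. The model

**Processes and experiments.** Let $G$ be an infinite unweighted tree with root $v$. It is *$d$-ary* if every vertex has at most $d$ children, and *binary* if $d=2$. A random walk starts at $v$ and repeatedly moves to a uniformly random neighbor. Its *anonymous experiment* is obtained by renaming the vertices $1,2,3,\dots$ in order of first visit. We write $\mathcal D_\ell$ for the distribution of the experiment of length $\ell$, and $B(v,r)$ for the ball of radius $r$.

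**Approximate reconstruction.** A *descent* in a finite rooted tree starts at the root and moves to a uniformly random child until it reaches a leaf.

A *partial isomorphism* from $A$ to $A'$ is a root-preserving isomorphism between subtrees that contain the roots. We also allow the empty map. It is *faithful* if every vertex of its domain has as many children in $A$ as its image has in $A'$. The *agreement* of the two trees is

$$\operatorname{agr}(A,A')=\max_{\varphi\text{ faithful}}\Pr[\text{a descent in }A\text{ stays in the domain of }\varphi].$$

A faithful map preserves the probability of every descent in its domain, so agreement is symmetric. It equals 1 exactly when the trees are isomorphic. An output $\widehat A$ has *error* $1-\operatorname{agr}(B(v,r),\widehat A)$.

**Example.** Deleting one leaf from the complete binary tree of depth 2 gives a tree whose agreement with the original is $1/2$.

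**Rationale.** Small error means that the output serves as a map of the process. Along most outward explorations, it predicts the correct number of choices at every step. Section 1.4 treats edit distance as well.

### 1.2. Our lower bounds

The algorithm of [9] reconstructs a ball with $m$ edges exactly, using length $2(m+1)$. For bounded degree, the length $2^{\Theta(r)}$ and the number of experiments $2^{2^{\Theta(r)}}$ are optimal [9, Theorems 1′, 2, 3].

In the hard pair of [9], every two levels halve the part on which the trees differ. The two balls therefore have agreement $1-2^{-\Omega(r)}$, and give no such bound for constant error. This leaves a basic question open:

*How much shorter, and how much fewer, can the experiments be if we tolerate some error?*

Write
$$\Lambda(r)=\frac{r\log\log r}{\log r}.$$
The next two theorems hold for an absolute constant $c>0$ and all sufficiently large $r$.

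**Theorem 1.** *Suppose that an algorithm, on every infinite binary tree, outputs with probability at least $\frac12$ a tree whose agreement with $B(v,r)$ is at least $r^{-1/3}$. If it uses any number of experiments, each of length at most $\ell$, then $\ell\ge 2^{c\Lambda(r)}$.*

**Theorem 2.** *If an algorithm achieves the same guarantee using $N$ experiments of arbitrary, adaptively chosen lengths, then $N\ge 2^{2^{c\Lambda(r)}}$.*

### 1.3. Our matching upper bound

The unusual function $\Lambda$ is the right one.

**Theorem 3.** *Fix $d\ge2$. There is a constant $C$ such that the following holds for all sufficiently large $r$ and all $r^{-1/3}\le\varepsilon\le\frac12$. Let*
$$\ell=\left\lceil(\log r/\varepsilon)^{Cr/\log r}\right\rceil .$$
*If two infinite $d$-ary trees have the same $\mathcal D_\ell$, then their balls of radius $r$ have agreement at least $1-\varepsilon$. Moreover, $2^{O(\ell)}$ experiments of length $\ell$ suffice to reconstruct the ball of an infinite $d$-ary tree with error at most $\varepsilon$, with probability $0.99$.*

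Thus, for $d$-ary trees with $d$ fixed and for every error between $1/\log r$ and $1-r^{-1/3}$, the optimal length is $2^{\Theta(\Lambda(r))}$ and the optimal number is $2^{2^{\Theta(\Lambda(r))}}$. In terms of $n=2^r$, the length is
$$n^{\Theta(\log\log\log n/\log\log n)}.$$
Exact reconstruction needs length $n^{\Theta(1)}$, so any constant error reduces the length to $n^{o(1)}$. Raising the error further, even to $1-r^{-1/3}$, affects at most the constant in the exponent.

### 1.4. Extensions and limitations

**Edit distance.** The *edit distance* of two rooted trees is the least number of leaf insertions and deletions that turns one into the other. For binary trees and every fixed $0<\varepsilon\le2^{-33}$, reconstruction within edit distance $\varepsilon2^r$ has the same optimal length $2^{\Theta(\Lambda(r))}$ and number $2^{2^{\Theta(\Lambda(r))}}$. See Remarks 4.2 and 5.5.

**Limitations.** Theorem 3 concerns trees only, and its algorithm is an exhaustive search. As in [9], our upper and lower bounds match up to constant factors in the exponent.

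### 1.5. Related work

**Anonymous experiments.** The closest work is [9], whose reconstruction theorem later motivated anonymous walk embeddings [8]. We take two ideas from [9]: substituting a gadget into itself, and using transience to turn a bound on length into a bound on the number of experiments. Their two-level gadget can be read as choosing which of two address bits determines a leaf's color. Our gadget combines many such choices, tied together by a code. We know of no earlier bounds for approximate reconstruction in this model.

**Decks and traces.** Trees have been reconstructed from small subgraphs [6], from leaf-induced subtrees [4], and from deletion traces [5]. Those works seek exact recovery from different data.

**Adapted distances.** Our error is a tree version of Vershik's iterated Kantorovich metric [14], and of the adapted distances between stochastic processes [2]. The probes of Section 5 resemble the iterated conditional expectations of Hoover and Keisler [7]. Adapted distances are bounded by non-adapted ones, under regularity assumptions, in [1,3]. Our question is instead how large a branching sample must be, as a function of the depth.

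**Techniques.** Hiding a coset from anyone who reads few coordinates is the coset coding of Ozarow and Wyner [12]. Conditioning on several samples, so that one more carries little information, is the pinning argument of Montanari [11] and of Raghavendra and Tan [13].

### 1.6. Roadmap

Section 2 fixes notation. Sections 3, 4 and 5 establish Theorems 1, 2 and 3, in that order.

## 2. Notation

We use $\log$ for base 2 and $\ln$ for base $e$. Entropies are measured in nats. Throughout, $r$ is sufficiently large.

**Supporting trees.** An experiment $P$ of positive probability traverses a rooted tree $S$, its *supporting tree*. An *embedding* of $S$ is an injective map that sends the root to the root and children to children. If $P$ departs $e(y)$ times from $y$, then

$$\Pr[P\mid G]=\sum_{\text{embeddings }\sigma:S\to G}\ \prod_{y\in S}\deg(\sigma(y))^{-e(y)}.\tag{2.1}$$

**Distances between distributions.** We write $\mathrm{TV}$ for total variation distance and $\beta(p,q)=\sum_z\sqrt{p(z)q(z)}$ for affinity. Affinity is multiplicative over independent copies and cannot decrease when a common map is applied. It also satisfies

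$$1-\beta\le \mathrm{TV}\le\sqrt{1-\beta^2}.\tag{2.2}$$

## 3. Theorem 1: short experiments reveal almost nothing

Let $k$ be the power of two with $32\log r\le k<64\log r$, and put
$$\rho=k/16,\qquad s=9k/2,\qquad h=\lfloor r/(4s)\rfloor,\qquad \Sigma=\{0,1\}^k .$$
Then $\rho\ge2\log r$ and $\rho^h=2^{\Omega(\Lambda(r))}$. Let $t$ be an integer with $1\le t\le\log^2r$.

We construct an infinite binary tree $T(a)$ for each *label* $a\in\Sigma$. Denote its ball of radius $r$ by $A_a$.

**Lemma 3.1.** *The trees $T(a)$ have the following properties.*

1. *An experiment whose supporting tree has fewer than $\rho^h$ vertices at depth $hs$ has the same probability in all $T(a)$.*
2. *Let $a\ne a'$, and let $\varphi$ be any partial isomorphism from $A_a$ to $A_{a'}$, faithful or not. A descent in $A_a$ is still in the domain of $\varphi$ at depth $\lceil r/2\rceil$ with probability at most $\frac1{4r}+(31/32)^t$.*

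Informally, one gadget occupies $O(\log r)$ levels and multiplies by $\Omega(\log r)$ the number of leaves that an observer must visit. It also lets two different labels become equal only with probability $r^{-2}$. We can therefore stack $\Omega(r/\log r)$ gadgets.

### 3.1. The hard instance

**Claim 3.2.** *There are linear codes $C_1\subset C_2\subset\mathbb F_4^k$, of dimensions $k/4$ and $3k/4$, such that both $C_2$ and $C_1^\perp$ have minimum distance greater than $\rho$.*

**Proof.** Choose a nested pair uniformly at random. Each of $C_2$ and $C_1^\perp$ is a uniform subspace of dimension $3k/4$, so it contains a given nonzero vector with probability at most $2^{-k/2}$. The number of vectors of weight at most $k/16$ is at most $2^{H_2(1/16)k}3^{k/16}\le2^{0.44k}$, where $H_2$ is the binary entropy in bits. The union bound gives failure probability at most $2\cdot2^{-0.06k}<1$. □

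There are $2^k$ cosets of $C_1$ in $C_2$. Choose representatives $w(a)$, one for each $a\in\Sigma$. Fix also an additive bijection $\iota:\mathbb F_2^{k/2}\to C_1$.

**The gadget.** Write a leaf of the complete binary tree of depth $s$ as
$$x=(y,x^1,\dots,x^k),\qquad y\in\{0,1\}^{k/2},\quad x^i\in\{0,1\}^4 .$$
Index the four bits of each *block* $x^i$ by $\mathbb F_4$. For a label $a$, the *key* of $x$ is $w=w(a)+\iota(y)$. It selects one bit from each block, giving the new label
$$F_a(x)=\big(x^1_{w_1},\dots,x^k_{w_k}\big)\in\Sigma .$$

**The base trees.** For $z\in\Sigma$, the tree $R(z)$ begins with $t$ *rounds* of $\log k+4k$ levels each.

- In the first $\log k$ levels of a round, every vertex has two children. The choices made there spell an index $i\in\{1,\dots,k\}$.
- The other $4k$ levels are indexed, in a fixed order, by $\{1,\dots,k\}\times\mathbb F_4$. A vertex has one child if its level is $(i,w(z)_i)$, and two children otherwise.

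After the last round, every vertex has two children.

**The recursion.** Set $T_0(a)=R(a)$. To obtain $T_j(a)$, take the complete binary tree of depth $s$ and replace each leaf $x$ by $T_{j-1}(F_a(x))$. Finally, let $T(a)=T_h(a)$. All rounds end by depth $hs+t(\log k+4k)\le r/2$.

### 3.2. Two properties of the gadget

A selected bit looks uniform unless the observer branches inside its block. An observer who visits few leaves can therefore read only a few coordinates of the key, and these carry no information about its coset.

**Claim 3.3.** *Let $X$ be a set of at most $\rho$ leaves, and let $g$ be a uniformly random automorphism of the complete binary tree of depth $s$. The distribution of $(F_a(gx))_{x\in X}$ does not depend on $a$.*

**Proof.** We can generate $g$ by placing an independent fair *flip* at each internal vertex. The $j$th bit of $gx$ is the $j$th bit of $x$ plus the flip at its prefix of length $j-1$.

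Let $J$ be the set of blocks in which some two leaves of $X$ first differ. The subtree spanned by $X$ has fewer than $\rho$ branching vertices, so $|J|<\rho$.

Condition on the flips in the first $k/2$ levels and in the blocks of $J$. This fixes all keys, and all label bits indexed by $J$. Consider a block $i\notin J$. Leaves of $X$ that agree before this block also agree throughout it, so they receive the same $i$th label bit. Leaves that differ before it use disjoint flips. Hence each group of leaves with a common prefix receives one fair bit. These bits are independent across groups and blocks, whatever the keys are.

It remains to treat the bits indexed by $J$. Since $C_1^\perp$ has distance greater than $\rho$, the projection of $C_1$ onto $J$ is surjective. Given $a$ and $a'$, choose $y^*$ such that $\iota(y^*)$ equals $w(a)-w(a')$ on $J$. For each $j\le k/2$, add $y^*_j$ to every flip that acts on the $j$th bit. This preserves the distribution of $g$. For every leaf, the new key under $a'$ equals the old key under $a$ on $J$. Thus the bits indexed by $J$ have the same joint distribution under both labels. □

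**Claim 3.4.** *Let $a\neq a'$, let $g$ be any automorphism, and let $x$ be a uniformly random leaf. Then $\Pr[F_a(x)=F_{a'}(gx)]\le2^{-\rho}$.*

**Proof.** Reveal the bits of $x$ in order. Each prefix of $x$ determines the corresponding prefix of $gx$. Given that prefix, the next bit of $x$ is uniform, and so is the next bit of $gx$.

The first $k/2$ bits fix both keys. These lie in different cosets of $C_1$ in $C_2$, so they differ in more than $\rho$ coordinates. In each such block, the two selected bits sit at different levels. The later one is uniform given everything before it, including the earlier one. The two bits therefore agree with probability $1/2$, conditionally on all previous blocks. □

### 3.3. Proof of Lemma 3.1

**Part 1.** Let $S$ be a finite rooted tree with a function $f_y:\{1,2\}\to\mathbb R$ at each vertex. Define
$$\Phi(S;T)=\sum_{\text{embeddings }\sigma:S\to T}\ \prod_{y\in S} f_y(\text{number of children of }\sigma(y)).$$
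By (2.1), the probability of an experiment has this form. We prove by induction on $j$ that $\Phi(S;T_j(a))$ is independent of $a$ whenever $S$ has fewer than $\rho^j$ vertices at depth $js$. The case $j=0$ is vacuous.

Let $j\ge1$. We may assume that the part of $S$ down to depth $s$ embeds in the complete binary tree, since otherwise $\Phi=0$. Fix one such embedding and identify that part with its image. Composing with a uniform automorphism $g$ gives a uniform embedding.

Write $S_y$ for the subtree below a vertex $y$ of depth $s$. Different subtrees $S_y$ embed independently, so
$$\Phi(S;T_j(a))=K\cdot\mathbb E_g\prod_{y\text{ of depth }s}\Phi\big(S_y;T_{j-1}(F_a(gy))\big),$$
where $K$ does not depend on $a$.

Call $y$ *heavy* if $S_y$ has at least $\rho^{j-1}$ vertices at its own depth $(j-1)s$. By induction, the factors of the other vertices are constants. There are fewer than $\rho$ heavy vertices, so Claim 3.3 completes the induction.

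**Part 2.** Down to depth $hs$, both trees are complete. Extend this part of $\varphi$ to an automorphism, and follow a descent together with its image. At each depth $js$ with $j\le h$, both carry a label, and initially the labels differ. By Claim 3.4, they become equal at some stage with probability at most $h2^{-\rho}\le1/(4r)$.

Otherwise, if the descent is still in the domain, it enters some $R(z)$ while its image enters $R(z')$ with $z'\ne z$. Consider a round that it begins inside the domain. With probability at least $1/16$, it chooses an index $i$ with $w(z)_i\ne w(z')_i$.

Suppose this happens and the descent remains in the domain. Whatever index $i'$ its image has chosen, we have $(i',w(z')_{i'})\ne(i,w(z)_i)$. At level $(i',w(z')_{i'})$, the descent therefore has two children available while its image has one. It leaves the domain there with probability at least $1/2$.

Each round is thus survived with conditional probability at most $31/32$. ■

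### 3.4. Proof of Theorem 1

Take $t=\lfloor\log^2r\rfloor$. Lemma 3.1 gives $\operatorname{agr}(A_a,A_{a'})\le2/r$ for $a\ne a'$.

**Claim 3.5.** *Any tree $\widehat A$ has agreement at least $r^{-1/3}$ with $A_a$ for at most a quarter of the labels $a$.*

**Proof.** Suppose there are $q=\lceil2r^{1/3}\rceil$ such labels. For each one, take a witnessing faithful map $\varphi_a$ from $\widehat A$ to $A_a$. Let $E_a$ be the event that a descent in $\widehat A$ stays in its domain.

The map $\varphi_{a'}\circ\varphi_a^{-1}$ is faithful, so $\Pr[E_a\cap E_{a'}]\le2/r$. Inclusion–exclusion gives
$$1\ge qr^{-1/3}-\binom q2\frac2r\ge2-9r^{-1/3},$$
which is false for large $r$. Hence there are fewer than $q\le|\Sigma|/4$ such labels. □

If $\ell<\rho^h$, then Lemma 3.1 shows that the algorithm's output has the same distribution on all $T(a)$. By Claim 3.5, its success probability averaged over $a$ is at most $1/4$. Therefore $\ell\ge\rho^h=2^{\Omega(\Lambda(r))}$. ■

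## 4. Theorem 2: few experiments reveal almost nothing

We use the same trees. Long experiments help very little, because a walk tends to disappear down a base tree before it has visited many others.

### 4.1. An escape lemma

Call an experiment *rich* if its supporting tree has at least $\rho^h$ vertices at depth $hs$.

**Lemma 4.1.** *For every $a$ and every length, a random experiment on $T(a)$ is rich with probability at most $(2/3)^{\rho^h-1}$.*

**Proof.** Each $R(z)$ arises from the infinite complete binary tree by subdividing some edges once. Its effective resistance from the root to infinity is therefore at most 2. By the standard relation between resistance and escape probability [10, Chapter 2], a walk at the root of a base tree never visits that root's parent again with probability at least $1/(1+2)$.

So each time the walk reaches a new vertex of depth $hs$, it has conditional probability at least $1/3$ of never reaching another. □

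### 4.2. Proof of Theorem 2

By Lemma 3.1, experiments that are not rich have the same probability in all $T(a)$. At every length, the distributions for two labels are thus within total variation distance $(2/3)^{\rho^h-1}$. Coupling the experiments one at a time, we find that the algorithm's two output distributions are within $N(2/3)^{\rho^h-1}$.

Fix $a_0$. By Claim 3.5, there is a label $a$ for which the output produced on $T(a_0)$ is successful with probability at most $1/4$. The output produced on $T(a)$ is successful for $a$ with probability at least $1/2$. Hence $N\ge\frac14(3/2)^{\rho^h-1}=2^{2^{\Omega(\Lambda(r))}}$. ■

**Remark 4.2 (Edit distance).** Take $t=32$. At each depth $j$ with $r/2\le j\le r$, the ball $A_a$ has $2^{j-32}$ vertices, and a descent visits a uniform one. The shallower vertices form an exponentially small fraction of the ball.

Since $(31/32)^{32}<1/e$, Lemma 3.1 shows that a common rooted subtree of $A_a$ and $A_{a'}$ contains less than half of either ball when $a\ne a'$. Their edit distance therefore exceeds $2^{r-32}$, and no output is within $2^{r-33}$ of both. Using this fact in place of Claim 3.5 proves both lower bounds for edit distance.

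## 5. Theorem 3: a matching reconstruction result

Let $A$ and $A'$ be the balls of radius $r$ in two $d$-ary trees with the same $\mathcal D_\ell$. In this section, children and descents refer to the balls. A *descent from $u$* is a descent in the subtree below $u$.

The intuition is as follows. We build a random partial isomorphism from the top down, tracking how hard the two current vertices are to distinguish. We call this quantity their *order*. One step can lower the order, so we make $M=\Theta(r/\log r)$ attempts to hold it above successively lower thresholds.

An attempt may have to guess how to match children, but essentially only where two siblings have order close to its threshold. A descent meets $O(r)$ pairs of siblings in total. A typical attempt thus needs $O(r/M)$ guesses, and succeeds with probability about $r^{-1/2}$. This is ample for one of the $M$ attempts to succeed.

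### 5.1. Probes

Let $L$ be an integer that is sufficiently large in terms of $d$. We define the random *probe* $Z_i(u)$ recursively.

- $Z_0(u)$ is the number of children of $u$.
- For $Z_{i+1}(u)$, run a descent from $u$ for $L$ steps, or until it ends. At each visited vertex $y$, including $u$, take $L$ independent copies of $Z_i(y)$. Output the ordered list of results.

A probe records no vertex names. By induction, $Z_i$ makes at most $(L+1)^{2i}-1$ steps in total.

**Lemma 5.1.** *If $\ell\ge2(d+1)^3(L+1)^{2i}$, then $\mathcal D_\ell$ determines the distribution of $Z_i(v)$.*

**Proof.** First, we recover the number of embeddings of any rooted tree $S$ with at most $(d+1)(L+1)^{2i}$ edges. Given integers $n_f\ge1$, take a closed walk on $S$ from its root that crosses each edge $f$ exactly $n_f$ times in each direction. By (2.1), its experiment has probability
$$\sum_\sigma\prod_f p(\sigma f)^{n_f},\qquad\text{where }p(\{y,z\})=\frac1{\deg y\,\deg z}.$$
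The function $p$ takes values in a fixed set of at most $(d+1)^2$ positive numbers. Some polynomial of degree at most $(d+1)^2$, with zero constant term, equals 1 on this set. Expanding it at each edge expresses the number of embeddings as a fixed linear combination of probabilities of experiments of length at most $\ell$.

Next, drop injectivity, keeping the conditions on the root and on children. The number of such maps is the sum of the numbers of embeddings of the quotients of $S$, so it too is determined.

Finally, a possible outcome of $Z_i(v)$ specifies a tree $S$ with one edge per step, of depth at most $r$, together with a number of children for each vertex. Its probability is a known factor times the number of maps of $S$ that respect these numbers. At depth below $r$, the indicator of a given number of children is a polynomial of degree at most $d$ in that number. Its $j$th power is counted by attaching $j$ new leaves to the corresponding vertex of $S$. The resulting trees have depth at most $r$ and at most $(d+1)(L+1)^{2i}$ edges. □

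Put $\tau(j)=\lfloor(r-j)/L\rfloor$. For $b\ge0$ and a vertex $u$ of depth $j$, let
$$Y_b(u)=Z_{b+\tau(j)}(u).$$
For vertices $u,u'$ of equal depth, in either ball, define
$$\delta_b(u,u')=\mathrm{TV}\big(Y_b(u),Y_b(u')\big),\qquad \operatorname{ord}(u,u')=\sup\{b:\delta_b(u,u')\le\tfrac12\}.$$
The order is $-1$ if this set is empty.

A *$b$-trace* along a descent is a list of independent samples $Y_b(y)$, one for each vertex $y$ of the descent. We say that one sample *contains* another if the latter is extracted by a fixed map, which may depend on the depth but not on the vertex.

**Lemma 5.2.**

1. *The distance $\delta_b$ is nondecreasing in $b$. Vertices of nonnegative order have equally many children.*
2. *If $\operatorname{ord}(u,u')\ge b+j$ with $j\ge1$, then $\delta_b(u,u')\le2L^{-j/2}$.*
3. *The sample $Y_{b+1}(u)$ contains $L$ conditionally independent $b$-traces along a single descent from $u$.*

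**Proof.** The sample $Y_{b+1}(u)$ contains $L$ independent copies of $Y_b(u)$, and every probe contains $Z_0(u)$. This gives part 1.

For part 2, the affinity at index $b+j$ is at least $1/2$ by (2.2). The affinity at index $b$ is therefore at least $2^{-L^{-j}}$. Applying (2.2) again gives the bound.

For part 3, within $L$ steps either the descent ends or $\tau$ drops by one. At each vertex before such a drop, $Y_{b+1}(u)$ supplies $L$ copies of $Y_b$. At the first vertex $y$ after the drop, the probes it supplies are copies of $Y_{b+1}(y)$. Continue recursively with one of them. □

### 5.2. One step of the matching

For a non-root vertex $y$, let $N_b(y)$ consist of $y$ and its siblings $z$ with $\operatorname{ord}(y,z)\ge b-2$.

**Lemma 5.3.** *Let $u\in A$ and $u'\in A'$ have order at least $b\ge2$. There is a random bijection between their children, which we call* rule $b$, *with two properties.*

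1. *Every matched pair has order at least $b-2$.*
2. *If children $y,y'$ have order at least $b$, they are matched with probability at least $1/|N_b(y)|$.*

**Proof.** Both vertices have the same number $n\le d$ of children. Put $\theta=1/(4d)$. Join a child $y$ of $u$ to a child $y'$ of $u'$ when $\delta_{b-2}(y,y')\le\theta$. We claim that this bipartite graph has a perfect matching.

Otherwise, by Hall's theorem, some set $X$ of children of $u$ has a smaller neighborhood $X'$. Let $\zeta=(1-\theta^2)^{L/2}$. For $y\in X$ and $y'\notin X'$, (2.2) gives an event $E_{yy'}$, on $L$ independent copies of $Y_{b-2}$, of probability at least $1-\zeta$ under $y$ and at most $\zeta$ under $y'$. The event
$$E=\bigcup_{y\in X}\ \bigcap_{y'\notin X'}E_{yy'}$$
has probability at least $1-d\zeta$ under each $y\in X$, and at most $d\zeta$ under each $y'\notin X'$.

The sample $Y_{b-1}(u)$ contains $L$ copies of $Y_{b-2}$ at one uniformly random child. Consequently
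$$\delta_{b-1}(u,u')\ge\frac{|X|-|X'|}{n}-2d\zeta\ge\frac1d-2d\zeta .$$
For large $L$, this contradicts the bound $\delta_{b-1}(u,u')\le2/\sqrt L$ of Lemma 5.2.

Every component of the graph thus has sides of equal size. Choose a uniform bijection within each component.

Any two vertices of a component satisfy $\delta_{b-2}\le2d\theta=1/2$. This proves part 1, and shows that the side containing $y$ is a subset of $N_b(y)$. A pair of order at least $b$ has $\delta_{b-2}\le2/L\le\theta$, so it lies in one component. This proves part 2. □

### 5.3. One trial

*Trial $b$* starts from a pair of order at least $b+2$. It applies rule $b$, moves to a uniformly random matched pair of children, and repeats. It *fails* as soon as the order falls below $b$. It *succeeds* if it reaches a pair of leaves without failing.

Three quantities govern its success. Fix a number $\lambda>0$.

**Critical vertices.** Call $y$ *$b$-critical* if some sibling $z$ satisfies $b-2\le\operatorname{ord}(y,z)\le b+1$. Let $q_b(u)$ be the probability that a descent from $u$ visits at most $\lambda$ such vertices after $u$.

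**Small differences.** Let
$$e_b(y)=\sum_{\substack{z\text{ sibling of }y\\ \operatorname{ord}(y,z)\ge b+2}}\delta_{b+1}(y,z).$$
Let $\Gamma_b(u)$ be the expected sum of $e_b$ along a descent from $u$, excluding $u$. Summing the geometric series given by Lemma 5.2, we obtain
$$\sum_b e_b(y)\le4d/\sqrt L .\tag{5.1}$$

**Information.** Let $H_b(u)$ be the conditional entropy of a descent from $u$ given a $b$-trace along it. Put $D_b(u)=H_b(u)-H_{b+1}(u)$.

Let $g_b(y)$ be the conditional entropy of just the first step of a descent from $y$, given a $b$-trace, with $g_b(y)=0$ at leaves. Given that a descent passes through $y$, the earlier entries of its trace are independent of everything from $y$ onward. The chain rule therefore gives
$$D_b(u)=\mathbb E\sum_{y\text{ on a descent from }u}\big(g_b(y)-g_{b+1}(y)\big),\qquad 0\le g_{b+1}\le g_b\le\ln d .\tag{5.2}$$

**Lemma 5.4.** *Trial $b$, started at $(u,u')$, succeeds with probability at least*
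$$e^{-1}d^{-\lambda}\big(q_b(u)-\Delta_b(u,u')\big),$$
*where*
$$\Delta_b(u,u')=d\,\Gamma_b(u)+\frac{12+2\sqrt{D_b(u)}+2\sqrt{D_b(u')}}{\sqrt L}.$$

We first couple the two descents using knowledge of their futures, which a trial cannot do. We then bound the price of imitating that coupling by guessing.

**Proof.** Call a pair of descents $x,x'$ from $u,u'$ *good* if they have equal length and all corresponding vertices have order at least $b$. Let $\mu'(x')$ be the probability of the descent $x'$, and let
$$n(x)=\prod_{j\ge1}|N_b(x_j)|,\qquad\text{where }x=(x_0,x_1,\dots).$$
By Lemma 5.3,
$$\Pr[\text{success}]\ge\sum_{(x,x')\text{ good}}\frac{\mu'(x')}{n(x)}.\tag{5.3}$$

*Step 1: a coupling that is usually good.* Let $x$ be a descent from $u$. Let $W^1,\dots,W^L$ be conditionally independent $b$-traces along it, and write $W=(W^1,\dots,W^{L-1})$. Denote by $p_x$ the distribution of a $b$-trace along $x$, and by $p_W$ the conditional distribution of $W^L$ given $W$. Use primes for the corresponding objects at $u'$.

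Since the traces are independent and identically distributed given $x$, the information $I(x;W^j\mid W^1,\dots,W^{j-1})$ is nonincreasing in $j$. Its sum over $2\le j\le L$ is at most $D_b(u)$, because a $(b+1)$-trace contains $L$ independent $b$-traces. Hence $I(x;W^L\mid W)\le D_b(u)/(L-1)$. Pinsker's and Jensen's inequalities give
$$\mathbb E\,\mathrm{TV}(p_x,p_W)\le\sqrt{D_b(u)/L},$$
and the same holds at $u'$.

By Lemma 5.2, the joint distributions of all $L$ traces at $u$ and at $u'$ are within $\eta=2/\sqrt L$. Couple $W$ and $W'$ maximally. Given them, draw $x$ and $x'$ independently from their respective conditional distributions. Then $\Pr[W\ne W']\le\eta$. Also,
$$\sum_w\min\big(\Pr[W=w],\Pr[W'=w]\big)\,\mathrm{TV}(p_w,p'_w)\le2\eta,$$
since the left side is at most the distance between the joint distributions plus the distance between those of $W$ and $W'$. Therefore
$$\mathbb E\,\mathrm{TV}(p_x,p'_{x'})\le3\eta+\sqrt{D_b(u)/L}+\sqrt{D_b(u')/L}.$$

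If $\mathrm{TV}(p_x,p'_{x'})\le1/2$, then the pair is good: a trace reveals its length and contains a sample of $Y_b$ at every vertex. By Markov's inequality,
$$\Pr[(x,x')\text{ is not good}]\le\Delta_b(u,u')-d\,\Gamma_b(u).\tag{5.4}$$

*Step 2: the traces do not reveal too much.* Write
$$n(x)\Pr[x\mid W]=\prod_{j\ge1}Q_j,\qquad Q_j=|N_b(x_j)|\cdot\Pr[x_j\mid x_{j-1},W].$$
We always have $Q_j\le d$. We show that $Q_j$ rarely exceeds 1 by much unless $x_j$ is critical.

Let $\nu_y$ be the distribution of $L-1$ conditionally independent $b$-traces along a descent from $y$. Let $\bar\nu$ be the average of $\nu_z$ over $z\in N_b(y)$. Given $x_j=y$, the part $\omega$ of $W$ from $y$ onward has distribution $\nu_y$. Bayes' rule gives
$$Q_j\le\nu_y(\omega)/\bar\nu(\omega)\le d .$$
For $0<\xi\le d$ we have $(\ln\xi)^+\le d(1-1/\xi)^+$. Thus
$$\mathbb E\big[(\ln Q_j)^+\mid x_j=y\big]\le d\cdot\mathrm{TV}(\nu_y,\bar\nu).$$

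If $y$ is not $b$-critical, every other member of $N_b(y)$ has order at least $b+2$ with $y$. Part 3 of Lemma 5.2 then bounds the right side by $d\,e_b(y)$.

By Markov's inequality, the noncritical factors $Q_j$ have product at most $e$, except with probability $d\,\Gamma_b(u)$. Combining this with (5.4), we see that the event
$$(x,x')\text{ is good}\quad\text{and}\quad\Pr[x\mid W]\le e\,d^\lambda/n(x)$$
has probability at least $q_b(u)-\Delta_b(u,u')$.

*Step 3: comparison.* Given $W$, the descents $x$ and $x'$ are independent. So the probability of this event is at most
$$\sum_{x'}\sum_w\Pr[x',\,W=w]\sum_{x:\,(x,x')\text{ good}}\frac{e\,d^\lambda}{n(x)}=e\,d^\lambda\sum_{(x,x')\text{ good}}\frac{\mu'(x')}{n(x)}.$$
The lemma follows from (5.3). □

### 5.4. Proof of Theorem 3

Choose
$$M=\left\lceil\frac{4d\,r\ln d}{\ln r}\right\rceil,\qquad\lambda=\frac{2dr}M,\qquad L=\left\lceil\Big(\frac{C_1\ln r}{\varepsilon}\Big)^2\right\rceil,$$
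where $C_1$ is large in terms of $d$. Then $M\le r$ and $d^\lambda\le\sqrt r$.

The probe $Y_{4M+2}$ at a root has index $4M+2+\lfloor r/L\rfloor=O(r/\log r)$, and $\log L=O(\log(\log r/\varepsilon))$. For a suitable $C$, Lemma 5.1 therefore shows that the two roots have order at least $4M+2$.

**The partial isomorphism.** Match the roots and give them the *counter* $4M$. At a matched pair with counter $b$, match the children by rule $b$, using fresh randomness. A pair of children keeps the counter $b$ if its order is at least $b$. Otherwise it receives the counter $b-4$, and its order is at least $(b-4)+2$ by Lemma 5.3. Discard pairs whose counter reaches 0.

The result is a random faithful partial isomorphism $\varphi$.

Follow a descent $x$ in $A$ and its image $x'$, continuing them independently if their pair is discarded. This runs the trials $b=4M,4M-4,\dots,4$ in sequence, stopping at the first success. The descent leaves the domain of $\varphi$ exactly when all trials fail. Call this event $F$.

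Let $E_b$ be the event that trial $b$ starts, and let $(U_b,U'_b)$ be its starting pair. Every step uses a bijection. Hence, given the history up to that point, the remainders of $x$ and $x'$ are distributed as descents from $U_b$ and $U_b'$. All sums below are over the $M$ trials.

**The error terms.** The summands defining $\Gamma_b$ and $D_b$ are nonnegative, and a descent has at most $r$ steps. So (5.1) and (5.2) give
$$\sum_b\mathbb E[\mathbf 1_{E_b}\Gamma_b(U_b)]\le\frac{4dr}{\sqrt L},\qquad\sum_b\mathbb E[\mathbf 1_{E_b}D_b(U_b)]\le r\ln d,$$
and likewise for $D_b(U_b')$. By Cauchy–Schwarz and $M\le r$,
$$\sum_b\mathbb E[\mathbf 1_{E_b}\Delta_b(U_b,U_b')]\le Kr/\sqrt L,$$
where $K$ depends only on $d$.

**The main term.** The intervals $[b-2,b+1]$ of different trials are disjoint, so each vertex is critical for at most $d-1$ trials. Along any descent, at most $dr/\lambda=M/2$ trials therefore have more than $\lambda$ critical vertices. On the event $F$, every trial starts. Hence
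$$\sum_b\mathbb E[\mathbf 1_{E_b}q_b(U_b)]\ge\frac M2\Pr[F].$$

At most one trial succeeds. Summing Lemma 5.4 over the trials yields
$$e\sqrt r\ \ge\ \frac M2\Pr[F]-\frac{Kr}{\sqrt L},$$
and so
$$\Pr[F]=O_d\Big(\frac{\ln r}{\sqrt r}+\frac{\ln r}{\sqrt L}\Big).$$
This is at most $\varepsilon$, by the choice of $C_1$ and because $\varepsilon\ge r^{-1/3}$. Some fixed $\varphi$ does at least as well as the average, so $\operatorname{agr}(A,A')\ge1-\varepsilon$.

**The algorithm.** Every probability in $\mathcal D_\ell$ is an integer multiple of $1/Q$, where $Q=((d+1)!)^\ell$. The empirical distribution of $N$ experiments has expected squared Euclidean error at most $1/N$. With $N=400Q^2=2^{O(\ell)}$, rounding therefore recovers $\mathcal D_\ell$ exactly with probability at least $0.99$.

Now output the ball of any infinite $d$-ary tree with this distribution. Only the first $\max(\ell,r)$ levels matter, so the search is finite. By the first part of the theorem, the output has error at most $\varepsilon$. ■

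**Remark 5.5 (Edit distance).** A descent reaches each vertex of depth $j$ with probability at least $d^{-j}$. A faithful map with agreement $1-\varepsilon$ thus misses at most $\varepsilon d^j$ vertices of depth $j$ in either ball. The output of Theorem 3 is consequently within edit distance $4\varepsilon d^r$ of $B(v,r)$.
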